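# Storage limits of bidirectional and deep associative memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Hebbian networks with finitely many layers, nonnegative coupling strengths, independent unbiased binary patterns, and layer sizes proportional to the number of patterns. The class contains Kosko's bidirectional associative memory (BAM). A retrieval state is a free-energy well, stable or metastable, in which every layer has positive overlap with one pattern. Without assuming replica symmetry, we prove that such a state, at any temperature, requires a solution of an explicit finite system. For the BAM this system differs from the zero-temperature replica symmetric equations in one scalar function. Evaluated numerically, it bounds the load of the symmetric BAM by 0.207, and the number of patterns per neuron of the smaller layer by 0.502, against predicted values of 0.2 and 0.497. We then determine, over the whole class, the optimal number of stored bits per weight at each mean-square error of the mean neural activity. No network attains this optimum. It is approached by deep bipartite networks obtained by subdividing the two layers of a BAM. The symmetric BAM is an optimal starting point when the allowed error is at most 1/3, and it is not when the allowed error is at least 1/2.

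## I. Introduction

The theory of Amit, Gutfreund and Sompolinsky [1] identifies a memory with a well of the free energy, and the storage capacity with the load at which the well disappears. Kosko's BAM [2] has two layers and no synapses within a layer, and it was studied in the same way in [3]. Barra, Catania, Decelle and Seoane [4] computed its replica symmetric (RS) phase diagram for all layer sizes, together with a one-step replica symmetry breaking correction. They found that the BAM uses its weights more economically than the Hopfield model. In their conclusions they suggested that more layers might improve the economy further, and left this open.

To settle the question one must rule out retrieval in every competing architecture. The classical rigorous estimates of the Hopfield capacity are lower bounds [5]. More recently, that capacity has been studied by random duality [6], and the Hopfield free energy has been identified [7] and evaluated numerically [8]. These works concern one layer, where the interaction is a definite quadratic form in the overlaps. In the BAM it is indefinite. We know of no rigorous upper bound on the load at which its wells disappear.

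We prove three results for layered networks with nonnegative coupling strengths, random binary patterns and layer sizes proportional to the number of patterns. Retrieval always means a well with positive overlap in every layer.

1. Retrieval at any temperature requires a solution of an explicit system (Theorem 1). For equal layers and for very unequal layers, this leaves at most 4% and 1% of room above the BAM capacities of [4].
2. The accuracy of the mean activity is strictly less than that of Bayesian inference in a Gaussian model with the same connectivity. Subdividing the layers, at a fixed number of synapses per neuron, makes the gap arbitrarily small (Theorem 2).
3. The optimal storage per weight at a given accuracy is a maximum over two real variables (Theorem 3). Every network is beaten by a deeper one, which confirms the suggestion of [4] when the layers may be wired along a general graph.

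The upper bounds do not evaluate the free energy. We resample a small part of the patterns without changing their law. Such a change cannot lower the energy of a typical configuration of the well, and this forces the cavity equations. We test these equations on a message-passing iteration started at the pattern. Iterations of this type were introduced into spin-glass theory by Bolthausen, and their Bayesian version bounds the performance of first-order algorithms [9].

The construction makes rigorous, for layered networks, two ideas from physics. Strong symmetric dilution turns Hebbian noise into Sherrington–Kirkpatrick noise [10], and thermal averages decode best at the Nishimori temperature [11]. Other borrowed arguments are credited where they are used.

Section II defines the model. Section III bounds the retrieval phase, and Section IV treats depth and storage per weight. Section V concludes. The resampling argument and the analysis of the deep networks are in Appendices A and B.

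## II. Model

There are $D$ layers. Layer $a$ has state $\sigma_a\in\{\pm1\}^{N_a}$ and patterns $\xi_a^0,\dots,\xi_a^K$, all of whose entries are independent uniform signs. The Hamiltonian is

$$H(\sigma)=-\frac1{2K}\sum_{a,b}g_{ab}\sum_{\mu=0}^K(\xi_a^\mu\cdot\sigma_a)(\xi_b^\mu\cdot\sigma_b),\tag{1}$$

where $g\neq0$ is symmetric with nonnegative entries. We write $a\sim b$ if $g_{ab}>0$, allow $a\sim a$, and assume that this graph is connected. We let $K\to\infty$ with $D$ and $g$ fixed and $N_a/K\to n_a\in(0,\infty)$. Inequalities between vectors or matrices are entrywise.

The Hopfield model has $D=1$. The BAM of [4], with load $\alpha=K/\sqrt{N_1N_2}$ and asymmetry $\gamma=\sqrt{N_1/N_2}$, has

$$g_{11}=g_{22}=0,\qquad g_{12}=\alpha,\qquad n_1=\gamma/\alpha,\qquad n_2=1/(\gamma\alpha).$$

The pattern to be retrieved is $\xi=\xi^0$. Its Mattis overlaps are $m_a=\xi_a\cdot\sigma_a/N_a$.

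**Definition.** Let $\beta\in(0,\infty]$ and let $\mathcal R$ be a relatively open subset of $[-1,1]^D$. Let $\langle\cdot\rangle$ be the Gibbs measure conditioned on $m\in\mathcal R$. At $\beta=\infty$ it is uniform on the constrained minimizers. It is a *retrieval state* if there is a compact set $\mathcal R_0\subset\mathcal R\cap(0,1]^D$ with $\mathbb E\langle 1\{m\in\mathcal R_0\}\rangle\to1$.

Thus the system keeps away from the walls that confine it. The well need not be the deepest one, and its depth need not be extensive.

The *fidelity* of layer $a$ is one minus the mean-square error of its mean activity:

$$F_a=1-\frac1{N_a}\mathbb E|\langle\sigma_a\rangle-\xi_a|^2=2\,\mathbb E\langle m_a\rangle-\frac1{N_a}\mathbb E|\langle\sigma_a\rangle|^2 .\tag{2}$$

The *efficiency* is the limiting number of stored bits per weight,

$$\eta=\frac{2\sum_an_a}{\sum_{a\sim b}n_an_b},$$

where the sum in the denominator runs over ordered pairs.

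Two functions appear throughout. With $z$ a standard Gaussian, put

$$\mathcal Q(s)=\mathbb E\tanh(s+\sqrt s z)=\mathbb E\tanh^2(s+\sqrt s z),$$

$$\omega(s)=\frac{\sqrt{2s/\pi}\,e^{-s/2}}{\operatorname{erf}\sqrt{s/2}}=\Big(\int_0^1e^{s(1-x^2)/2}dx\Big)^{-1}.$$

The function $\omega$ decreases from 1 to 0. The function $\mathcal Q$ increases from 0 to 1 and is strictly concave, since

$$\mathcal Q'(s)=\mathbb E\operatorname{sech}^4(s+\sqrt sz)=e^{-s/2}\,\mathbb E\operatorname{sech}^3(\sqrt sz).\tag{3}$$

We also use $\mathbb E|\tanh(s+\sqrt sz)|=\operatorname{erf}\sqrt{s/2}$.

## III. Retrieval states in the high-load regime

### A. Basic setting

Fix a retrieval state. Let $Z$ be the matrix with entries $\xi_i^\mu/\sqrt K$, $\mu\geq1$, and let $Z_a$ consist of its rows in layer $a$. Put

$$y_a=Z_a^{T}\sigma_a,\qquad \hat y_a=\sum_bg_{ab}y_b,\qquad h_a=\sum_bg_{ab}n_bm_b .$$

The Hamiltonian splits into signal and noise:

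$$-H=\frac K2\sum_{a,b}g_{ab}n_an_bm_am_b+\frac12\sum_{a,b}g_{ab}\,y_a\cdot y_b+o(K).\tag{4}$$

*Test vectors.* Choose deterministic nonzero vectors $w_a^t\in\mathbb R^D$ for $t\ge0$. Start from $x^0=\xi$, $\rho_a^0=1$ and $e^{-1}=0$. With $1_b$ the indicator of layer $b$, define

$$\begin{aligned}
d_b^t&=x^t1_b/\sqrt{n_b\rho_b^t},\\
e_b^t&=Z^Td_b^t-(1-\rho_b^t)\sqrt{n_b/\rho_b^t}\,\textstyle\sum_cw_{bc}^{t-1}e_c^{t-1},\\
r_b^t&=Ze_b^t-d_b^t,\\
x_i^{t+1}&=\tanh\big(|w_a^t|^2\xi_i+w_a^t\cdot r^t(i)\big)\quad(i\in a),\qquad \rho_a^{t+1}=\mathcal Q(|w_a^t|^2).
\end{aligned}\tag{5}$$

Here $r^t(i)\in\mathbb R^D$ collects the $i$th entries of the vectors $r_b^t$, and $e^t(\mu)$ is defined likewise.

We use the state evolution theorem [12] in the following form. Suppose finitely many inputs are multiplied by $Z$ or $Z^T$, and the usual Onsager term is subtracted from each product. Suppose each input is a coordinatewise Lipschitz function of earlier outputs and of finitely valued labels, which are independent of $Z$ and have convergent frequencies. Then, on each side of $Z$, the empirical law of labels and outputs converges in probability in the Wasserstein distance $W_2$. The limiting outputs are centered Gaussian and independent of the labels. The covariance of two outputs is the limit of $1/K$ times the inner product of their inputs. Singular covariances are covered by adding small independent noise to the inputs, since $\|Z\|$ is bounded.

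For (5), the empirical law of $e^t(\mu)$ therefore tends to $\mathcal N(0,I_D)$. In each layer, that of $(\xi_i,r^t(i))$ tends to the law $\pi$ of a uniform sign and an independent $\mathcal N(0,I_D)$ vector. In particular $|x_a^t|^2/N_a\to\rho_a^t$.

*Order parameters.* Draw $\sigma$ from the retrieval state. Let $\nu_a^t$ be the empirical law of $(\sigma_i,\xi_i,r^t(i))$ in layer $a$, and set

$$k_a^t=\frac{x_a^t\cdot\sigma_a}{N_a},\qquad \Theta=\operatorname{diag}\Big(k_a^t\sqrt{n_a/\rho_a^t}\Big),\qquad V_{ab}=n_a\int\sigma r_b\,d\nu_a^t,\qquad U_{ab}=\frac{\hat y_a\cdot e_b^t}K .$$

These objects are tight. From any subsequence we can extract another along which they converge jointly in law, for all $t$ and together with $m$. In the rest of this section the symbols denote the limits, which may be random. Since $Ze_b^t=d_b^t+r_b^t$,

$$U=g(\Theta+V).\tag{6}$$

We write $U_a$ and $V_a$ for rows. Appendix A proves the following stationarity conditions.

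**Proposition 1.** *Almost surely, for every $t$:*

*(a) the matrix $\Theta gV$ is symmetric and positive semidefinite;*

*(b) if $U_a\ne0$, then the conditional mean of $\sigma$ given $(\xi,r)$ under $\nu_a^t$ equals $f_a(h_a\xi+U_a\cdot r)$ for a nondecreasing function $f_a$.*

To use them, define a stochastic matrix $P$ and, for $s\in(0,\infty)^D$, a sum over walks between layers:

$$P_{ab}=\frac{g_{ab}n_bm_b}{h_a},\qquad G(s)=\sum_{j\ge0}\big(P\Omega(s)\big)^jP,\qquad \Omega(s)=\operatorname{diag}(\omega(s_a)).\tag{7}$$

**Proposition 2.** *Almost surely, the following holds for every $t$ with $k^t\ge m$. Each $U_a$ is nonzero and, with $\tilde s_a=h_a^2/|U_a|^2$,*

$$\frac{U_{ab}}{h_a}\ge\frac{G_{ab}(\tilde s)}{\sqrt{n_b\rho_b^t}}.\tag{8}$$

*If moreover $U_a\cdot w_a^t\ge h_a$, then $k_a^{t+1}\ge m_a$.*

*Proof.* Since $m>0$, the matrix $\Theta$ is invertible. Put $R=U\Theta^{-1}$. By (6) and Proposition 1(a), $R-g$ is symmetric and positive semidefinite. Suppose row $a$ of $R$ vanished. Then $(R-g)_{aa}\le0$, so row $a$ of $R-g$ would vanish, and hence so would row $a$ of $g$. This is excluded, so $U_a\ne0$.

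Write $s=\tilde s_a$ and $z=U_a\cdot r/|U_a|$, and let $\varphi$ be the Gaussian density. For the step function $f=1\{\sqrt s\,\xi+z>l\}$,

$$\mathbb E[zf]=\varphi(l)e^{-s/2}\cosh(l\sqrt s),\qquad \mathbb E[\xi f]=\varphi(l)\int_0^{\sqrt s}e^{-x^2/2}\cosh(lx)\,dx .$$

Hence $\sqrt s\,\mathbb E[zf]\ge\omega(s)\mathbb E[\xi f]$. This extends to $f_a$, which is a constant plus a positive mixture of steps. The components of $r$ orthogonal to $U_a$ are independent of the argument of $f_a$. Therefore

$$V_a=\chi_aU_a,\qquad \chi_a\ge n_am_a\,\omega(\tilde s_a)/h_a .\tag{9}$$

With $\chi=\operatorname{diag}(\chi_a)$, equation (6) becomes $R=g+g\chi R$.

Let $u$ be a unit eigenvector of $\chi^{1/2}g\chi^{1/2}$ with eigenvalue $\ell$, and put $c=u^T\chi^{1/2}R\chi^{1/2}u$. Then $(1-\ell)c=\ell$, and $c\ge\ell$ because $R-g$ is positive semidefinite. This forces $\ell<1$. By the Perron–Frobenius theorem the spectral radius of $g\chi$ is less than 1, so $R=\sum_j(g\chi)^jg$. All terms are nonnegative, and (9) gives $R_{ab}n_bm_b/h_a\ge G_{ab}(\tilde s)$. Together with $k^t\ge m$ this proves (8).

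For the last claim, write $w=w_a^t$ and $Y=r+w\xi$. Under $\pi$ we have $\mathbb E[\xi\mid Y]=\tanh(w\cdot Y)$, which is the function defining $x^{t+1}$. Thus

$$m_a-k_a^{t+1}=\mathbb E\operatorname{Cov}\Big(f_a\big(U_a\cdot Y-(U_a\cdot w-h_a)\xi\big),\ \xi\ \Big|\ Y\Big)\le0 .\qquad\square$$

For the BAM, the bound on the spectral radius is the counterpart of the condition $1-\chi\bar\chi>0$ in [4].

### B. Bounds on the phase diagram

**Theorem 1.** *Suppose a network (1) has a retrieval state at some $\beta\in(0,\infty]$. Let $m$ lie in the support of a subsequential limit law of its overlaps, and define $G$ by (7). Then there is $s\in(0,\infty)^D$ such that, for every $a$,*

$$\frac1{s_a}=\sum_b\frac{G_{ab}(s)^2}{n_b\,\mathcal Q(s_b)},\qquad m_a\le\operatorname{erf}\sqrt{s_a/2}.\tag{10}$$

*Proof.* Call the given point $m^\circ$ and fix $c\in(0,1)$. The event $\{P(m)\ge cP(m^\circ),\ m\ge cm^\circ\}$ has positive probability. Define $G^c$ by (7) with $cP(m^\circ)$ in place of $P$, and put

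$$\mathcal F_a(s,\rho)=\Big(\sum_b\frac{G^c_{ab}(s)^2}{n_b\rho_b}\Big)^{-1},\qquad s\in[0,\infty]^D,\quad\rho\in(0,1]^D.$$

This map is positive, bounded, continuous and nondecreasing. By the Knaster–Tarski theorem, $\mathcal F(\cdot,\rho^t)$ has a largest fixed point $s^t$, which dominates every $s$ with $s\le\mathcal F(s,\rho^t)$. Choose recursively

$$w_{ab}^t=s_a^t\,G^c_{ab}(s^t)/\sqrt{n_b\rho_b^t},$$

so that $|w_a^t|^2=s_a^t$.

On the event above, suppose $k^t\ge m$, as is true for $t=0$. By (8), $\tilde s\le\mathcal F(\tilde s,\rho^t)$, so $\tilde s\le s^t$. Using (8) again gives $U_{ab}/h_a\ge w_{ab}^t/s_a^t$, hence $U_a\cdot w_a^t\ge h_a$. Proposition 2 continues the induction, and for all $t$

$$cm_a^\circ\le k_a^{t+1}\le\operatorname{erf}\sqrt{s_a^t/2}.$$

By monotonicity $s^t$ decreases. Its limit solves $s=\mathcal F(s,\mathcal Q(s))$. These limits stay in a compact subset of $(0,\infty)^D$ as $c\uparrow1$, and any accumulation point satisfies (10). $\square$

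*The BAM.* Here $P$ exchanges the two layers, whatever $m$ is. Using bars for the second layer, (10) reads

$$\frac1s=\frac{\alpha}{(1-\omega\bar\omega)^2}\Big(\frac{\gamma}{\bar{\mathcal Q}}+\frac{\bar\omega^2}{\gamma\mathcal Q}\Big),\qquad
\frac1{\bar s}=\frac{\alpha}{(1-\omega\bar\omega)^2}\Big(\frac1{\gamma\mathcal Q}+\frac{\gamma\omega^2}{\bar{\mathcal Q}}\Big).\tag{11}$$

If $\mathcal Q(s)$ is replaced by $\operatorname{erf}^2\sqrt{s/2}$, these are exactly the zero-temperature RS equations of [4], with $s=2y^2$ in their notation. This one replacement bounds the combined effect of temperature and of any amount of replica symmetry breaking.

For $\gamma=1$, use the equation for the larger of $s$ and $\bar s$. For general $\gamma$, drop the terms containing $\bar{\mathcal Q}$, and then exchange the layers. Retrieval thus requires

$$\alpha\le\sup_s\frac{\mathcal Q\,(1-\omega^2)^2}{s\,(1+\omega^2)}\quad(\gamma=1),\qquad
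\frac1{\min(n_1,n_2)}\le\sup_{s,\bar s}\frac{\mathcal Q\,(1-\omega\bar\omega)^2}{\max(s\bar\omega^2,\bar s)}\quad(\text{all }\gamma).$$

As a check, $D=1$ gives $1/n_1\le\sup_s\mathcal Q(1-\omega)^2/s$. Numerical evaluation of these suprema, rounded up, gives:

| Network | Quantity | RS prediction at $T=0$ | Upper bound, all $T$ |
|---|---|---|---|
| Symmetric BAM | $\alpha$ | 0.200 | 0.207 |
| Any BAM | $K/\min(N_1,N_2)$ | 0.497 (as $\gamma\to0$) | 0.502 |
| Hopfield | $K/N_1$ | 0.138 | 0.141 |

No proof below uses this table.

## IV. The role of depth: analogy with Bayesian inference

### A. Optimal fidelity at fixed connectivity

Put $S_a(\rho)=\sum_{b\sim a}n_b\rho_b$. Let $\rho^*$ be the largest solution in $[0,1]^D$ of

$$\rho_a=\mathcal Q(S_a(\rho)).\tag{12}$$

This equation describes Bayesian estimation of one pattern when the interference on each synapse is replaced by independent Gaussian noise [13].

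It has at most one nonzero solution. Indeed, a nonzero solution $\rho$ is positive by connectedness. If $c=\min_a\rho_a/\rho_a^*<1$, strict concavity gives $\rho_a\ge\mathcal Q(cS_a(\rho^*))>c\rho_a^*$ for all $a$, a contradiction.

Let $\lambda=\max_a\sum_{b\sim a}n_b$, so that a neuron has at most about $\lambda K$ synapses. Let $\rho^\flat$ be the largest solution of

$$\rho_a=\mathcal Q\Big(\frac{S_a(\rho)}{1+\kappa S_a(\rho)}\Big),\qquad \kappa=\frac{\omega(\lambda)^2}{\lambda D}.\tag{13}$$

For a prime $p$, the *$p$-subdivision* of a network has layers $(a,j)$, $j\in\mathbb F_p^2$, of size $\lfloor n_aK/(p-1)\rfloor$. The layers $(a,j)$ and $(b,j')$ are coupled, with strength 1, exactly when

$$a\sim b\quad\text{and}\quad(j_1-j_1')(j_2-j_2')=1 .$$

The subdivision has no synapses within a layer, and it is bipartite if the original network is. It has the same number of synapses per neuron, the same efficiency, and the same $\rho^*$.

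**Theorem 2.** *Consider any network (1).*

*(a) If it has a retrieval state at some $\beta\in(0,\infty]$, then $\rho^\flat>0$ and, in every layer,*
$$\limsup_{K\to\infty}F_a\le\rho_a^\flat<\rho_a^*.$$

*(b) If $\rho^*\ne0$, then for every large prime $p$ the $p$-subdivision has a retrieval state at $\beta=1$, and these states satisfy*
$$\lim_{p\to\infty}\liminf_{K\to\infty}\min_jF_{(a,j)}=\rho_a^*.$$

*Proof of (a).* Suppose $k^t\ge m$. By (8), $G\ge P$ and the Cauchy–Schwarz inequality,

$$1=\sum_bP_{ab}\le\sum_{b\sim a}U_{ab}\sqrt{n_b}/h_a\le\sqrt{\lambda/\tilde s_a}.$$

So $\tilde s_a\le\lambda$ for all $a$, and $G(\tilde s)\ge P+\omega(\lambda)P^2$. With $S_a=S_a(\rho^t)$ and $\delta_a=\kappa S_a/(1+\kappa S_a)$, choose

$$w_{ab}^t=\sqrt{n_b\rho_b^t}\,\max\big\{(1-\delta_a)1\{a\sim b\},\ \delta_a/\omega(\lambda)\big\}.$$

Since $P$ and $P^2$ are stochastic, (8) gives $U_a\cdot w_a^t/h_a\ge(1-\delta_a)+\delta_a=1$. By induction, $k^t\ge m$ almost surely for all $t$.

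Since $\sum_bn_b\le\lambda D$,

$$|w_a^t|^2\le(1-\delta_a)^2S_a+\delta_a^2/\kappa=S_a/(1+\kappa S_a).$$

Hence $\limsup_t\rho^t\le\rho^\flat$. As $0<m_a\le k_a^t\le\sqrt{\rho_a^t}$, we get $\rho^\flat>0$. Comparing (13) with (12) then gives $\rho^\flat<\rho^*$. Finally, along a subsequence realizing the upper limit of $F_a$,

$$F_a\le\frac1{N_a}\mathbb E\big[2x_a^t\cdot\langle\sigma_a\rangle-|\langle\sigma_a\rangle|^2\big]+o(1)\le\rho_a^t+o(1).\qquad\square$$

Part (b) is proved in Appendix B. The term $\kappa$ comes from the walks of length two in (7), that is, from interference relayed by a neighbouring layer. At bounded $\lambda$ it vanishes only if $D\to\infty$.

### B. Optimal storage per weight

For $\rho\in(0,1)$, let $s_\rho=\mathcal Q^{-1}(\rho)$ and

$$\eta^*(\rho)=\max_{s,\bar s\ge s_\rho}\Big[\frac{\mathcal Q(\bar s)}s+\frac{\mathcal Q(s)}{\bar s}\Big].\tag{14}$$

**Theorem 3.** *Consider all networks (1) that have, at some temperature, a retrieval state with $\liminf_KF_a\ge\rho$ in every layer. The supremum of their efficiencies is $\eta^*(\rho)$. It is not attained, and it is approached by subdivisions of two-layer BAMs.*

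*If $\rho\ge2/3$, then $\eta^*(\rho)=2\rho/s_\rho$ and symmetric BAMs suffice. If $\rho\le1/2$, then $\eta^*(\rho)>2\rho/s_\rho$, and networks with the same number of synapses at every neuron stay bounded away from the optimum.*

*Proof.* Since $1-\mathcal Q$ decays exponentially, the bracket in (14) exceeds $1/s_\rho$ for $s=s_\rho$ and large $\bar s$. Its limits at infinity are at most $1/s_\rho$. So the maximum exists and $\eta^*(\rho)>1/s_\rho$.

For an admissible network, Theorem 2(a) gives $s_a:=S_a(\rho^*)>s_\rho$. By (12),

$$2\sum_an_a=\sum_{a\sim b}n_an_b\Big[\frac{\mathcal Q(s_b)}{s_a}+\frac{\mathcal Q(s_a)}{s_b}\Big].$$

By strict concavity, each bracket increases strictly when $s_a$ and $s_b$ are scaled down together. Hence $\eta<\eta^*(\rho)$.

Conversely, take $s,\bar s>s_\rho$. The BAM with $n_1=\bar s/\mathcal Q(s)$ and $n_2=s/\mathcal Q(\bar s)$ has $\rho^*=(\mathcal Q(s),\mathcal Q(\bar s))$. Its efficiency $1/n_1+1/n_2$ is the bracket in (14). Its large subdivisions are admissible by Theorem 2(b).

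If all neurons have equally many synapses, the $s_a$ coincide and $\eta<2\rho/s_\rho$. For $\rho\le1/2$ this is at most $1/s_\rho<\eta^*(\rho)$.

Now let $\rho\ge2/3$. By (3), $\mathcal Q'\le1-\mathcal Q$, so $\rho s_\rho\ge\frac23\log3>0.73$. By (3) and $\int\operatorname{sech}^3=\pi/2$,

$$s^2\mathcal Q'(s)\le\sqrt{\pi/8}\,s^{3/2}e^{-s/2}\le\sqrt{\pi/8}\,(3/e)^{3/2}<0.73 .$$

Integration gives $\mathcal Q(s)\le\rho(2-s_\rho/s)$ for $s\ge s_\rho$. The bracket in (14) is therefore at most

$$\frac{2\rho}{s_\rho}\Big[1-\Big(1-\frac{s_\rho}s\Big)\Big(1-\frac{s_\rho}{\bar s}\Big)\Big]\le\frac{2\rho}{s_\rho},$$

with equality at $s=\bar s=s_\rho$. $\square$

Numerically, $\eta^*(0.9)\approx0.535$. By the table above, the symmetric two-layer BAM has $\eta\le0.414$ at any fidelity.

## V. Conclusions

Within the class (1), every network that retrieves at a given fidelity is less efficient than some deeper bipartite network, and the gain stops at the curve (14). The constructed networks operate at positive temperature and are read through their mean activity. Asymmetry, which lowers the RS critical load of the two-layer machine [4], is needed for optimal storage per weight at low fidelity.

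Several questions remain. Theorem 1 is a necessary condition, and we do not prove a matching lower bound for a fixed BAM. Our deep networks are wired along expanders, and we have not optimized over chains. The results do not cover negative couplings, or states trapped by the dynamics outside a well in the overlaps.

## Appendix A. Resampling method

We prove Proposition 1. Here the order parameters are taken at finite $K$, and the index $t$ is fixed and omitted.

### 1. Resampling cannot lower the energy

**Lemma A1.** *Couple the patterns in any way with primed patterns of the same law. Draw $\sigma$ from the unprimed retrieval state, conditionally independently of the rest. Then for every $c>0$,*
$$\mathbb P\big(H(\sigma)-H'(\sigma)\ge cK,\ m'(\sigma)\in\mathcal R\big)\to0 .$$

*Proof.* Let $\Phi=\beta^{-1}\log\sum_{m(\sigma)\in\mathcal R}e^{-\beta H(\sigma)}$, or its limit if $\beta=\infty$. To study its law we may take $\xi\equiv1$, by a gauge transformation. By Jensen's inequality, flipping $\xi_i^\mu$ with $i\in a$ lowers $\Phi$ by at most $2\langle|\hat y_a^\mu|\rangle/\sqrt K$. The Efron–Stein inequality gives $\operatorname{Var}\Phi=O(K\,\mathbb E\|Z\|^2)=O(K)$. So $\Phi'-\Phi=o(K)$ in probability.

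The Gibbs weight of the event is at most $e^{\beta(\Phi'-\Phi-cK)}$. At $\beta=\infty$ it is zero unless $\Phi'-\Phi\ge cK$. $\square$

### 2. Moving the projections of a binary vector

Call an $N\times D$ matrix $v$ *simple* if its columns are orthonormal and its rows are constant on a bounded number of cells, each of size of order $N$.

**Lemma A2.** *Let $v$ be simple, and fix a Markov kernel that preserves $\pi$. One can couple two uniform elements $(\xi,\zeta)$ and $(\xi',\zeta')$ of $\{\pm1\}^{1+N}$ with vectors $Y,Y'$ so that $(\xi,Y)\to(\xi',Y')$ is a stationary step of the kernel and, as $N\to\infty$,*
$$\mathbb E|v^T\zeta-Y|^2\to0,\qquad \zeta'-\zeta=v(Y'-Y)+\Delta .$$
*A matrix whose rows are $O(N)$ independent copies of $\Delta$ has norm $o(\sqrt N)$ in probability.*

*Proof.* Let $\Sigma_j$ be the sum of $\zeta$ over the cell $I_j$. Represent the $\Sigma_j$ as quantile transforms of independent standard Gaussians $z_j$, so that $\Sigma_j/\sqrt{|I_j|}-z_j\to0$ in $L^2$. Let row $j$ of $B$ be $\sqrt{|I_j|}$ times the value of $v$ on $I_j$. Then $B^TB=I$.

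Put $Y=B^Tz$, draw $(\xi',Y')$ from the kernel, and set $z'=z+B(Y'-Y)$. The pair $(\xi',z')$ has the law of $(\xi,z)$. Let $\Sigma_j'$ be the quantile transforms of the $z_j'$. In each cell, reach the new sum by flipping $|\Sigma_j'-\Sigma_j|/2$ uniformly chosen entries of the appropriate sign. By exchangeability $(\xi',\zeta')$ is uniform.

The projection of $\Delta$ on the vectors constant on cells has mean-square norm $o(1)$. Its copies therefore form a matrix of Frobenius norm $o(\sqrt N)$. The remainder $\Delta^\perp$ satisfies $|\Delta^\perp|^2\le2\sum_j|\Sigma_j'-\Sigma_j|$. Its law is invariant under permutations within each cell, so its second-moment matrix has norm $O(N^{-1/2})$.

For a matrix $A$ with $l$ independent rows $A_i\in\mathbb R^N$ having common second-moment matrix $M$, Rudelson's inequality [14] states that

$$\mathbb E\|A\|^2=O\big(l\|M\|+\log N\;\mathbb E\max_i|A_i|^2\big).$$

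Here the right side is $N^{1/2+o(1)}$. $\square$

### 3. Cavity versions of the test vectors

Let $S$ contain each neuron of a fixed layer $a$, and $T$ each index $\mu\ge1$, independently with probability $\varepsilon$. Regard $d$ and $e$ as matrices with $D$ columns.

**Lemma A3.** *There are $\delta(\varepsilon)\to0$, a matrix $\tilde e$ that does not depend on the pattern entries at the neurons of $S$, and a matrix $\tilde d$ that does not depend on the patterns in $T$, with the following properties. With probability tending to one, $\tilde e/\sqrt K$ and $\tilde d/\sqrt K$ are simple, and*

$$\|\tilde e-e\|_F^2+\|\tilde d-d\|_F^2\le\delta K,\qquad
\sum_{i\in S}|(Z\tilde e)(i)-r(i)|^2+\sum_{\mu\in T}|(Z^T\tilde d)(\mu)-e(\mu)|^2\le\delta\varepsilon K .$$

*Proof.* Rerun (5) with the rows of $d$ in $S$ set to zero at every step, and with the Onsager coefficients adjusted accordingly. The resulting $\tilde e$ does not use the entries at $S$. On $S$ the Onsager term vanishes, so the new output there is $Z\tilde e$.

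Apply state evolution to the two runs jointly. By induction on $t$, the limiting covariances are continuous in $\varepsilon$, and the runs coincide at $\varepsilon=0$. The limiting outputs are independent of membership in $S$. This gives both estimates for $\tilde e$.

Now round the rows of $\tilde e$ on a fine finite partition whose cells have positive limiting frequency, and orthonormalize. The rows of $Z$ in $S$ are independent of the error so introduced. A conditional law of large numbers therefore preserves the second estimate, after enlarging $\delta$.

For $\tilde d$, set the rows of $e$ in $T$ to zero instead, and argue in the same way. $\square$

### 4. Resampling neurons

Write $\tau=(\xi,r)$ and $\phi(\tau)=h_a\xi+U_a\cdot r$. Take compactly supported Lipschitz functions $A,B$ with values in $[0,1/2]$. From $\tau$, propose $\tau'\sim\pi$ and accept with probability

$$W(\tau,\tau')=A(\tau)B(\tau')+B(\tau)A(\tau').$$

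This kernel preserves $\pi$. Apply Lemma A2 independently to the neurons in $S$, with $v=\tilde e/\sqrt K$. If $v$ is not simple, change nothing. Since $v$ does not depend on these neurons, the law of the patterns is preserved exactly.

The overlap $m_a$ moves by at most $2\varepsilon+o(1)$. For small $\varepsilon$, the definition of a retrieval state therefore gives $m'(\sigma)\in\mathcal R$ with probability tending to one.

The vector $y_a$ changes by $K^{-1}\tilde e\sum_{i\in S}\sigma_i(Y_i'-Y_i)$, up to an error of norm $o(\sqrt K)$. By (4) and Lemma A3,

$$\frac{H-H'}K=\frac1K\sum_{i\in S}\sigma_i\big[\phi(\xi_i',Y_i')-\phi(\xi_i,Y_i)\big]+O(\varepsilon\sqrt\delta+\varepsilon^2)+o(1)$$

in probability. We simplify the sum in three steps.

- The kernel steps are conditionally independent, so each term may be replaced by its conditional mean.
- That mean is Lipschitz in $Y_i$, so $Y_i$ may be replaced by $r(i)$ at cost $O(\varepsilon\sqrt\delta)$.
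- The set $S$ is independent of $(\sigma,\xi,r)$, so the sum over $S$ may be replaced by $\varepsilon$ times the sum over the layer.

The main term becomes $\varepsilon n_aX$, where

$$X=\iint\sigma\,W(\tau,\tau')\big[\phi(\tau')-\phi(\tau)\big]\,\pi(d\tau')\,\nu_a(d\sigma,d\tau).$$

Apply Lemma A1 and then let $\varepsilon\to0$. It follows that $X\le0$ almost surely in the limit $K\to\infty$.

Let $\bar\sigma(\tau)$ be the limiting conditional mean of $\sigma$. We have shown, simultaneously for a countable dense family of $A$ and $B$, that

$$\iint A(\tau)B(\tau')\,[\bar\sigma(\tau)-\bar\sigma(\tau')]\,[\phi(\tau)-\phi(\tau')]\,d\pi\,d\pi\ge0 .$$

So the product of the two brackets is nonnegative almost everywhere. Put $f_a(x)=\operatorname{ess\,sup}\{\bar\sigma:\phi<x\}$. Then $f_a(\phi-)\le\bar\sigma\le f_a(\phi+)$ almost everywhere. If $U_a\ne0$, the law of $\phi$ has no atoms, so $\bar\sigma=f_a(\phi)$. This proves Proposition 1(b).

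### 5. Resampling patterns

Fix an orthogonal $D\times D$ matrix $O$. Apply Lemma A2 to the patterns in $T$, with $v=\tilde d/\sqrt K$ and $Y'=OY$. The extra sign in the lemma plays no role, and $m$ does not change.

Up to a total squared error $O(\delta\varepsilon K)$, the vectors $(y_a^\mu)_a$, $\mu\in T$, change by $\Delta_\mu=\Theta(O-I)e(\mu)$. The conditional mean of $\sum_{\mu\in T}|\hat y^\mu|^2$ is $O(\varepsilon K)$. Hence

$$H-H'=\sum_{\mu\in T}\Big(\hat y^\mu\cdot\Delta_\mu+\tfrac12\Delta_\mu^Tg\Delta_\mu\Big)+\varepsilon K\,O_{\mathbb P}(\sqrt\delta),$$

with an error bound that is uniform in $\varepsilon$.

Convergence in $W_2$ gives $\max_\mu|e(\mu)|^2=o(K)$. The variance of the sum over the choice of $T$ is therefore $o(K^2)$. After division by $\varepsilon K$, the sum is asymptotic to

$$\operatorname{tr}\big[(O-I)^T\Theta U\big]+\tfrac12\operatorname{tr}\big[(O-I)^T\Theta g\Theta(O-I)\big]=\operatorname{tr}\big[(O-I)^T\Theta gV\big],$$

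where we used (6) and $OO^T=I$. By Lemma A1 this is almost surely nonpositive in the limit, for a countable dense set of $O$ and hence for all $O$. So the trace of $\Theta gV$ equals the sum of its singular values. This proves Proposition 1(a). $\square$

## Appendix B. Interpolation method

We prove Theorem 2(b). Integer parts, which change the $n_a$ by $o(1)$, are ignored. In parts 1–4, limits are taken along an arbitrary sequence with $p\to\infty$ and $K/p\to\infty$.

Call the union of the layers $(a,j)$ *block* $a$. It has $n_aL$ neurons, where $L=Kp^2/(p-1)$. Let $v_a(\sigma)\in\mathbb R^{K+1}$ be the vector of its overlaps with all the patterns, and let $q_{12}^a$ be the overlap of two replicas in that block. We use the region

$$\mathcal R=\{v_a^0>\rho_a^*/2\text{ for all }a\}.$$

The graph on $\mathbb F_p^2$ has degree $p-1$. By Weil's bound on Kloosterman sums [15], its other eigenvalues have modulus at most $2\sqrt p$. In particular the subdivision is connected for large $p$.

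Let $A_{ij}$ indicate that neurons $i,j$ lie in adjacent blocks, and put $J_{ab}=n_an_b1\{a\sim b\}$. For $i\ne j$, write $K^{-1}1\{i,j\text{ are coupled}\}=A_{ij}/L+C_{ij}$, and set $C_{ii}=0$. Up to a constant,

$$-H=\frac L2\sum_{a,b}J_{ab}\,v_a\cdot v_b+X,\qquad X=\sum_\mu X^\mu,\qquad X^\mu=\sum_{i<j}C_{ij}\xi_i^\mu\xi_j^\mu\sigma_i\sigma_j .$$

We have

$$\|C\|=O(p^{-1/2}),\quad |C_{ij}|\le\frac1K,\quad \sum_j|C_{ij}|=O(1),\quad \big\|(KC_{ij}^2-A_{ij}/L)_{ij}\big\|=O(p^{-1/2}).\tag{15}$$

The last bound follows from $KC_{ij}^2=(1-K/L)A_{ij}/L+(1-2K/L)C_{ij}$ for $i\neq j$.

### 1. Replacing the noise by a Gaussian one

Let $X^G=L^{-1/2}\sum_{i<j}A_{ij}z_{ij}\sigma_i\sigma_j$, with independent standard Gaussians $z_{ij}$. For $q\in[0,1]^D$ and unit vectors $u_a\in\mathbb R^{K+1}$, define

$$E_0=\frac L2\sum_{a,b}J_{ab}v_a^0v_b^0,\qquad E_{q,u}=-L\log p\sum_an_a\Big(\sqrt{1+(u_a\cdot v_a-q_a)^2}-1\Big).$$

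**Lemma B1.** *Replacing $X$ by $X^G$ changes $\mathbb E\log\mathcal Z$ by $o(L)$ in both of the following cases:*

*(i) $\mathcal Z=\mathcal Z_{q,u}=\sum_\sigma e^{X+E_{q,u}}$, uniformly in $(q,u)$;*

*(ii) $\mathcal Z$ is the partition function of one or two replicas with weight $e^{X+E_0}$, restricted by a condition on their overlaps with $\xi$ and with each other.*

*In both cases $\operatorname{Var}\log\mathcal Z=o(L^2)$. Over any fixed set of $e^{O(K\log p)}$ pairs $(q,u)$, the maximum of $\log\mathcal Z_{q,u}-\mathbb E\log\mathcal Z_{q,u}$ is at most $o(L)$ with probability tending to one.*

The interpolation is of the kind used to compare the Hopfield model at large load with the Sherrington–Kirkpatrick model [16].

*Proof.* We treat (i). Put $b_i^\mu=\sum_jC_{ij}\xi_j^\mu\sigma_j$ and $c_\mu=\log p\,\max_a|u_a^\mu|$.

For fixed $\sigma$, the entrywise norms $\|b\|_2$ and $\|b\|_3$ are convex functions of the patterns. By (15), their Lipschitz constants are $O(p^{-1/2})$ and $O(p^{-1/3}K^{-1/6})$. Also $\mathbb E\|b\|_2^2=O(L)$ and $\mathbb E\|b\|_3^3=O(LK^{-1/2})$. Convex Lipschitz functions of independent signs have Gaussian tails, by Talagrand's inequality [17]. A union bound over $\sigma$ gives

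$$\log\mathbb E\exp\big(\max_\sigma\|b\|_2^2\big)=O(L),\qquad \mathbb E\max_\sigma\|b\|_3^3=O(Lp^{-1/2}).\tag{16}$$

Remove $X^0$ and those $X^\mu$ with $\max_a|u_a^\mu|>p^{-1/6}$. There are $O(p^{1/3})$ such terms, each of size $O(Lp^{-1/2})$. Then interpolate with the noise $\sqrt t\,X+\sqrt{1-t}\,X^G$.

Fix a remaining $\mu$, and let $B_i^\mu$ be the derivative of the exponent in $\xi_i^\mu$. Then $|B_i^\mu|\le|b_i^\mu|+c_\mu=O(1)$. Second and third derivatives of the exponent are $O(K^{-1})$ and $O(K^{-2})$.

For independent signs, $\mathbb E[\xi_i\xi_jf]$ is the mean of $\partial_i\partial_jf$ with these two variables uniform on $[-1,1]$. Moving them within $[-1,1]$ changes the Gibbs weights by bounded factors. Writing semicolons for cumulants, we obtain

$$\begin{aligned}\mathbb E\,\xi_i^\mu\xi_j^\mu\langle\sigma_i\sigma_j\rangle={}&\sqrt t\,C_{ij}\,\mathbb E\big(1-\langle\sigma_i\sigma_j\rangle^2\big)+\mathbb E\langle\sigma_i\sigma_j;B_i^\mu;B_j^\mu\rangle\\&+O\big(\mathbb E\langle|B_i^\mu|^3+|B_j^\mu|^3\rangle+K^{-3/2}+c_\mu^2/L\big).\end{aligned}$$

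Multiply by $C_{ij}$ and sum over $i<j$ and $\mu$. Expanded in replicas, the cumulants are bilinear forms in $C$. They contribute $O(\|C\|\,\mathbb E\langle\|B\|_2^2\rangle)=O(Lp^{-1/2}\log^2p)$. By (16), the remainders contribute $O(Lp^{-1/6}\log^3p)$.

After division by $2\sqrt t$, the first term cancels the derivative of the Gaussian part up to $o(L)$, by the last bound in (15). Integration over $t$ proves the comparison. In case (ii), take $c_\mu=0$ and sum $\sigma_i\sigma_j$ over the replicas.

Flipping $\xi_i^\mu$ lowers $\log\mathcal Z$ by at most $2\langle|b_i^\mu|\rangle+2c_\mu$. In case (ii) we first gauge away $\xi$. The sum $\mathcal V$ of the squares of these bounds is $O(\max_\sigma\|b\|_2^2+L\log^2p)$, and the Efron–Stein inequality bounds the variance. Its exponential form [17] states that, for $0<\theta<1$,

$$\log\mathbb E\,e^{\theta(\log\mathcal Z-\mathbb E\log\mathcal Z)}\le\frac{\theta^2}{1-\theta^2}\log\mathbb E\,e^{\mathcal V}.\tag{17}$$

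Take $\theta=p^{-1/2}$, and use (16) and a union bound. $\square$

### 2. A replica symmetric bound without convexity

Take any sequence of pairs $(q,u)$. Pass to a subsequence along which $q$ converges, $\sum_\mu u_a^\mu\xi_i^\mu$ converges in law to some $\zeta_a$, and

$$\Phi(t,\tau)=\lim\frac1L\mathbb E\log\sum_\sigma\exp\Big(\sqrt t\,X^G+\sum_a\sqrt{\tau_a}\sum_{i\in a}z_i\sigma_i+E_{q,u}\Big)$$

exists. If $\Phi=-\infty$, the bounds below are trivial. Otherwise $\Phi$ is Lipschitz, and it is convex in $(\sqrt t,\sqrt\tau)$. Put $J_0=\sum_{a,b}J_{ab}$.

**Lemma B2.** *For every $\bar q\in[0,1)^D$,*
$$\Phi(1,0)\le\tfrac14(J_0-\bar q^TJ\bar q)+\sup_{\tau\ge0}\Big[\Phi(0,\tau)-\tfrac12\sum_an_a(1-\bar q_a)\tau_a\Big].$$

The proof is an RS version of Mourrat's contact-point argument [18].

*Proof.* For $\delta>0$, maximize over $0\le t<1$ and $\tau\ge0$ the function

$$\Phi(t,\tau)-\tfrac t4(J_0-\bar q^TJ\bar q)-\tfrac12\sum_an_a(1-\bar q_a)\tau_a+\delta\sum_a\sqrt{\tau_a}-\frac\delta{1-t}.$$

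A maximum exists because $\Phi$ grows at most like $\sqrt{|\tau|}$. It has all $\tau_a>0$ because $\Phi$ is Lipschitz.

Suppose it has $t>0$. A convex function touched from above by a smooth function is differentiable at the contact point. So the finite-size derivatives converge there, and Gaussian integration by parts gives

$$\lim\mathbb E\langle q_{12}^a\rangle\ge\bar q_a,\qquad \lim\mathbb E\langle q_{12}^TJq_{12}\rangle<\bar q^TJ\bar q.\tag{18}$$

The free energy concentrates, by the Efron–Stein and Gaussian Poincaré inequalities. Together with differentiability, this implies that $L^{-1}\sum_{i\in a}z_i\sigma_i$ concentrates under $\mathbb E\langle\cdot\rangle$, which yields the Ghirlanda–Guerra identities for $q^a$ [19]. Put $Y=\mathbb E\langle q_{12}^aq_{12}^b\rangle$ and $y=\mathbb E\langle q_{12}^a\rangle\,\mathbb E\langle q_{12}^b\rangle$. The identities read

$$\mathbb E\langle q_{13}^aq_{12}^b\rangle=\tfrac12(Y+y)+o(1),\qquad \mathbb E\langle q_{34}^aq_{12}^b\rangle=\tfrac13(Y+2y)+o(1).$$

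As in Chatterjee's argument for the random-field Ising model [20], it follows that

$$0\le\frac1{n_an_bL^2}\sum_{i\in a,\,j\in b}\mathbb E\langle\sigma_i;\sigma_j\rangle^2=\tfrac13(Y-y)+o(1).$$

Since $J\ge0$, this contradicts (18). So the maximum is at $t=0$. Compare it with the value at $(t,0)$, let $\delta\to0$, and then let $t\to1$. $\square$

### 3. Mixtures of patterns are suboptimal

Define

$$j(q)=\inf_{s\ge0}\big[\mathbb E\log2\cosh(s+\sqrt sz)-\tfrac s2(1+q)\big],\qquad \Psi(q)=\tfrac14(J_0+q^TJq)+\sum_an_aj(q_a).$$

The function $\Psi$ is continuous on $[0,1]^D$, and $\partial_a\Psi=\frac{n_a}2[S_a(q)-\mathcal Q^{-1}(q_a)]$. Its maximizers therefore solve (12). It increases strictly along the segment from $0$ to $\rho^*$, so $\rho^*$ is its only maximizer. Write $\Psi^*=\Psi(\rho^*)$.

We claim that

$$\tfrac12q^TJq+\Phi(1,0)\le\Psi(q),\tag{19}$$

with strict inequality if $q=\rho^*$ and some $\zeta_a^2$ is not identically 1.

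For any fixed $h_a\ge0$, we have $E_{q,u}\le L\sum_an_ah_a(u_a\cdot v_a-q_a)+o(L)$. If all $q_a<1$, use Lemma B2 with $\bar q=q$, the choice made in [21]. It then suffices to show, in each block, that

$$\sup_{\tau\ge0}\inf_{h\ge0}\Big[\mathbb E\log2\cosh(h\zeta+\sqrt\tau z)-hq-\tfrac\tau2(1-q)\Big]\le j(q).\tag{20}$$

First let $\zeta=\pm1$. At the minimizing $h$, the variable $T_\tau=\tanh(h+\sqrt\tau z)$ has mean $q$. The derivative of the infimum in $\tau$ is $\frac12(q-\mathbb ET_\tau^2)$.

For $\tau'>\tau$, the difference $T_{\tau'}-T_\tau$ has mean zero and changes sign once as a function of $z$, from negative to positive. The sum $T_{\tau'}+T_\tau$ is increasing in $z$. Hence $\mathbb ET_{\tau'}^2>\mathbb ET_\tau^2$, and the infimum is strictly concave in $\tau$. This is the RS case of the convexity at fixed magnetization of Boursier and Mourrat [22]. The maximum is at $\tau=h=\mathcal Q^{-1}(q)$, and it equals $j(q)$.

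In general $\mathbb E\zeta^2=1$. The function $\tanh''$ is odd and negative on $(0,\infty)$, so $x\mapsto\mathbb E\tanh(x+\sqrt\tau z)$ is strictly concave there. Hence $x\mapsto\mathbb E\log\cosh(\sqrt x+\sqrt\tau z)$ is strictly concave, and Jensen's inequality proves (20).

Suppose $q>0$ and $\zeta^2\not\equiv1$. Then Jensen's inequality leaves a uniform gap near $\tau=\mathcal Q^{-1}(q)$, and strict concavity in $\tau$ leaves one elsewhere. This gives the strict inequality. If some $q_a=1$, use $\bar q_a\uparrow1$ and $-hq_a\le-h\bar q_a$. This proves (19).

Since $\mathbb E\zeta_a^4=3-2\lim\sum_\mu(u_a^\mu)^4$, the left side of (19) reaches $\Psi^*$ only if $q=\rho^*$ and each $u_a$ is asymptotically a signed coordinate vector.

Let $\mathcal G_\varepsilon$ be the set of configurations with $|v_a-(\rho_a^*,0,\dots,0)|\le\varepsilon$ for all $a$. With probability tending to one, $|v_a(\sigma)|\le1+O(p^{-1/2})$ for all $\sigma$, by the norm bound for a matrix of independent signs. So a net of $e^{O(K\log p)}$ points $(q_au_a)_a$ approximates every $v(\sigma)$ within $O(p^{-1/2})$.

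Near a net point, $E_{q,u}=o(L)$, and both $-H-X$ and $E_0$ are at most $\frac L2q^TJq+o(L)$. In $\mathcal R$, the only coordinate vector that $u_a$ can approach is $(1,0,\dots,0)$. Apply Lemma B1(i), and apply (19) to the best net point near $\mathcal R\setminus\mathcal G_\varepsilon$. We get $c>0$ such that, with probability tending to one,

$$\sum_{m(\sigma)\in\mathcal R,\ \sigma\notin\mathcal G_\varepsilon}\big(e^{-H}+e^{X+E_0}\big)\le e^{L(\Psi^*-c)}.\tag{21}$$

### 4. Fidelity

The weight $e^{X^G+E_0}$ defines the posterior law of $\xi$ given the observations $\xi_i\xi_j/\sqrt L+z_{ij}$ for $A_{ij}=1$. The formula for rank-one estimation with a block noise profile [13] states, in our normalization, that

$$\frac1L\mathbb E\log\sum_\sigma e^{X^G+E_0}\to\max_{[0,1]^D}\Psi=\Psi^*.$$

Apply (19) with $u_a=(\pm1,0,\dots,0)$, noting that opposite signs in adjacent blocks lower $E_0$. By Gaussian concentration, the mean posterior weight of the configurations with $(v_a^0)_a$ outside a fixed neighbourhood of $\pm\rho^*$ is exponentially small. By the Nishimori identity the same holds for $(q_{12}^a)_a$.

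Lemma B1(ii), the symmetry $\sigma\to-\sigma$ and (21) now give two facts about the weight $e^{X+E_0}$. Both hold with probability tending to one.

- Every $\mathcal G_{\varepsilon'}$ has total weight at least $e^{L(\Psi^*-o(1))}$.
- The pairs with $q_{12}^a>\rho_a^*+\varepsilon$ have total weight at most $e^{L(2\Psi^*-c(\varepsilon))}$, where $c(\varepsilon)>0$.

On $\mathcal G_{\varepsilon'}$ the exponents $-H$ and $X+E_0$ differ by $O(\varepsilon'^2L)$, and $\varepsilon'$ is arbitrary. So $\mathcal R$ has $e^{-H}$-weight at least $e^{L(\Psi^*-o(1))}$. By (21) and the second fact, the Gibbs measure of $H$ restricted to $\mathcal R$ satisfies

$$\mathbb E\langle v_a^0\rangle\to\rho_a^*,\qquad \limsup\mathbb E\langle q_{12}^a\rangle\le\rho_a^*.$$

Translations of $\mathbb F_p^2$ preserve the network and $\mathcal R$, so all layers of a block have the same fidelity. By (2), this fidelity is at least $\rho_a^*-o(1)$. The sequence $(p,K)$ was arbitrary, so the same holds in the iterated limit.

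### 5. Every layer retrieves

Fix a large $p$ and let $K\to\infty$. Let $\mathcal Z(m)$ be the partition function at a given vector of layer overlaps, and put $\phi_K(m)=K^{-1}\mathbb E\log\mathcal Z(m)$.

There are polynomially many values of $m$. As in Lemma A1, each $\log\mathcal Z(m)$ has variance $O(K)$. Inequality (17), applied to a small multiple of $\log\mathcal Z(m)$, gives it an exponential upper tail. Hence the restricted Gibbs measure concentrates near the compact set $\mathcal M$ of limit points of asymptotic maximizers of $\phi_K$ on $\mathcal R$.

For large $p$, all points of $\mathcal M$ have $v_a^0\ge\frac34\rho_a^*$. Otherwise a diagonal sequence $(p,K)$ would contradict (21) and part 4. It remains to show that all their coordinates are positive. We now label layers by $l,l'$.

Changing the sign of $\xi$ on one layer shows that $\phi_K(m)-\frac12\sum_{l\sim l'}n_ln_{l'}m_lm_{l'}$ is even in each coordinate. So if $m\in\mathcal M$, then $|m|\in\mathcal M$, and $m_lm_{l'}\ge0$ whenever $l\sim l'$.

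Suppose that a nonnegative $m\in\mathcal M$ has $m_l=0$ and $h_l>0$. Along an approximating sequence, fix the other overlaps and leave layer $l$ free. This stays within $\mathcal R$. Let $\Lambda(h)$ be the resulting value of $K^{-1}\mathbb E\log\mathcal Z$ when the signal field $h_l$ on that layer is replaced by $h$. The function $\Lambda$ is even. The neurons of layer $l$ are conditionally independent given the other layers, so for bounded $h$

$$\Lambda''(h)\ge\frac1K\,\mathbb E\Big\langle\sum_{i\in l}\operatorname{sech}^2\big(h\xi_i+(Z_l\hat y_l)_i\big)\Big\rangle\ge c>0 .$$

Here we used that $|Z_l\hat y_l|^2=O(K)$ with probability tending to one. Consequently

$$\max_{\mathcal R}\phi_K\ge\Lambda(h_l)-o(1)\ge\Lambda(0)+\tfrac c2h_l^2-o(1)\ge\phi_K(m)+\tfrac c2h_l^2-o(1),$$

a contradiction.

By connectedness, no coordinate of a point of $\mathcal M$ vanishes, and all have the same sign. That sign is positive because $v_a^0>0$. A small closed neighbourhood of $\mathcal M$ therefore serves as $\mathcal R_0$. Part 4 gives the lower bound on the fidelity, and Theorem 2(a) gives the matching upper bound. $\square$
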